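\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Ball}{\mathbb B}
\newcommand{\one}{\mathbf 1}
\newcommand{\F}{\mathcal F}
\newcommand{\V}{\mathcal P}
\newcommand{\Q}{\mathcal Q}
\newcommand{\K}{\mathcal K}
\newcommand{\I}{\mathcal I}
\newcommand{\Len}{\mathcal L}
\newcommand{\Isp}{\I_{\mathrm{split}}}
\newcommand{\Ifo}{\I_{\mathrm{fold}}}
\newcommand{\Iad}{\I_{\mathrm{ad}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\title{\textbf{Honest Inference for Synthetic Controls\\ with an Unknown Noise Scale}\\[3pt]
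\large Shorter Time-Split Intervals and Their Optimal Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A synthetic control fitted to a short panel leaves few periods from which to learn the size of the noise, and in those periods noise and misspecification look alike. \citet{spruk} obtains finite-sample coverage by splitting the pre-treatment window and adding a bias bound to a Student radius. We strengthen that theorem in two ways. First, under the same assumptions, a folded Student critical value evaluated at the estimated scale gives a valid interval that is strictly shorter whenever the bias bound is positive. Second, we determine, up to an absolute constant, the smallest worst-case expected length of any honest confidence set when the scale is unknown. The result holds for every symmetric convex sensitivity class, every panel size, every noise scale and every confidence level of at least 90 percent. One interval attains it at all scales by choosing its anchor from the validation data. The original interval can be longer by an arbitrarily large factor, however its anchor is trained. Both new intervals extend to bounded serial dependence, and the second also allows a non-Gaussian component in the noise.
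\end{abstract}

\section{Introduction}
A synthetic control replaces the missing untreated path of one unit by a weighted combination of donors \citep{abadie}. When the fit is imperfect, the gap between the two contains a systematic discrepancy as well as noise. A confidence interval has to allow for both. The discrepancy is bounded by assumption, while the noise scale must be learned from a few gaps that the discrepancy also moves.

\citet{spruk} handles this problem with a time split. A training block determines the donor weights and an anchor, which is a set of weights on the later validation periods. The estimator is the mean post-treatment gap less the anchored validation gap. The main result of that paper, its Theorem 1, states that
\begin{equation}\label{eq:split}
 \Isp=\big[\widehat\theta\pm\{B+t_{\nu,1-\alpha/2}\,\widehat\sigma\}\big]
\end{equation}
covers with probability at least $1-\alpha$ under independent Gaussian noise. Here $B$ is the largest possible bias and $\widehat\sigma$ is a residual standard error with $\nu$ degrees of freedom. The paper leaves open whether the sharper calibrations available at a known scale survive its estimation. Its optimality results assume a known scale and compare anchored estimators only.

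We first shorten \eqref{eq:split} with no further assumption. Its radius can be replaced by the $1-\alpha$ quantile of $|B+\widehat\sigma T|$, where $T$ is a Student variable and $\widehat\sigma$ is held at its observed value (Theorem~\ref{thm:fold}). In the California tobacco application, this roughly doubles the bias that the conclusion can withstand.

Our main result, Theorem~\ref{thm:main}, says how short an honest interval can be. Take the set of validation discrepancies that the class allows, double it, and thicken it until it contains the observed gaps. The Gaussian probabilities of the resulting set define a critical radius, and this radius selects both the anchor and the length. The interval is valid in finite samples. Its worst-case expected length is within an absolute constant of that of every honest confidence set, including nonlinear and randomized sets that use the whole panel. No version of \eqref{eq:split} has this property. Under a curvature bound, for example, it loses a factor of order at least $n^2$, where $n$ is the number of validation periods.

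The theorem also identifies what an unknown scale costs. Each class has a noise floor $\omega_*$, the largest scale at which pure noise is as likely as not to pass for an admissible discrepancy. At a fixed confidence level, the optimal length at scale $\omega$ is of the order of the known-scale length at $\omega+\omega_*$ (Theorem~\ref{thm:floor}).

Section~\ref{sec:lit} reviews earlier work and Section~\ref{sec:theory} states the results. Section~\ref{sec:dep} treats dependence and Section~\ref{sec:app} returns to California. Sections~\ref{sec:disc} and~\ref{sec:conc} discuss limitations and conclude. The appendix contains all proofs.

\section{Related Literature}\label{sec:lit}
Three lines of work bear on the problem. We describe each before stating what is new here.

\subsection{Inference with a Single Treated Unit}
Available methods include placebo comparisons across units \citep{abadie}, permutations over time \citep{cwz} and prediction intervals \citep{cft}. The closest work is \citet{spruk}, from which we take the time split, the anchored estimator, the leading sensitivity classes and the use of residuals orthogonal to the anchor. The bias-aware intervals of \citet{sprukb} treat a scale estimated from placebos as known, and are therefore approximate.

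\subsection{Sensitivity Analysis and Bounded Bias}
With known variance, the optimal length of an interval for a linear functional over a convex class is governed by a modulus of continuity \citep{donoho,low,cailow}. \citet{ak} give sharp finite-sample efficiency bounds in that model and justify an estimated variance asymptotically. \citet{rr} bring these methods to event studies. Lemma~\ref{lem:dual} below is the duality underlying this literature, restated for our model. As there, lower bounds on length come from integrating inclusion probabilities, following \citet{pratt}.

\subsection{Unknown Variance}
\citet{hl} construct an unbiased test that a normal mean lies in a given interval, using an independent central chi-square estimate of the variance. We borrow their device of conditioning on a semicircle about a boundary point of the null, and we do not claim to improve their test in that scalar model. Theorem~\ref{thm:fold} gives an explicit radius that stays valid when the residuals are shifted or dependent. The idea that a random mean can imitate additional noise underlies the limits on confidence balls in \citet{baraud}. \citet{wcg} study adaptation to an unknown variance in a Gaussian contamination model. Our proofs rely on the dilation inequalities of \citet{lo} and \citet{cfm}. The use of the latter to transfer small-ball bounds between scales follows \citet{lo2} and \citet{kv}.

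\subsection{Addition to the Literature}
Compared with \citet{spruk}, we obtain a shorter interval, weaker conditions on the noise, an anchor that may depend on the validation outcomes, and a comparison with all honest procedures. Compared with the modulus theory, we remove the known variance without passing to a limit. To our knowledge, Theorem~\ref{thm:main} is the first finite-sample characterization of optimal length with unknown variance that covers all symmetric convex classes. The modulus at the true scale does not give the answer, even up to a constant.

\section{Theory}\label{sec:theory}
We begin with the model and the estimator, then treat a given anchor, and finally let the data choose it. Throughout, $0<\alpha<1/2$, $z$ is the $1-\alpha$ normal quantile, and $G$ is a standard normal vector of the required dimension. We write $\Ball$ for the Euclidean unit ball and $d(y,K)$ for the distance from $y$ to $K$.

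\subsection{Setting and Restrictions}
A training block is followed by a set $\V$ of $n$ validation periods and a set $\Q$ of $m$ post-treatment periods. Unit 1 receives the fixed effect $\tau_t$ in period $t\in\Q$, and no other outcome is affected. The effects are unrestricted and the target is their average $\theta$. Let $\F$ contain the training outcomes and any randomization used in fitting. The donor weights $w$ come from a fixed $\F$-measurable rule. With $Y_{ct}$ the vector of donor outcomes, the gaps $u_t=Y_{1t}-w'Y_{ct}$ on $\V\cup\Q$ satisfy
\[
 u=\delta+\tau+\eta\in\R^{n+m},\qquad \tau_\V=0,
\]
where $\delta$ is the untreated discrepancy and $\eta$ is the noise. Subscripts select blocks and bars denote averages.

\begin{assumption}[Noise]\label{ass:noise}
Given $\F$, the vector $\eta$ is distributed as $\omega G+\zeta$. The scale $\omega>0$ is unknown and $\F$-measurable, $\zeta$ is independent of $G$, and for a known $\varrho\ge1$,
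\[
 \E[\exp(v'\zeta)\mid\F]\le\exp\{(\varrho^2-1)\omega^2\norm v^2/2\}\qquad\text{for all }v\in\R^{n+m}.
\]
\end{assumption}

\citet{spruk} assumes $Y_{it}(0)=\mu_{it}+\varepsilon_{it}$, with deterministic means and vectors $\varepsilon_t$ that are independent $N(0,\Omega)$ for a positive semidefinite $\Omega$. We call this the \emph{Gaussian panel}. It satisfies Assumption~\ref{ass:noise} with $\varrho=1$, $\zeta=0$ and $\omega^2=(1,-w')\Omega(1,-w')'$, which is assumed positive.

\begin{assumption}[Sensitivity class]\label{ass:class}
The discrepancy $\delta$ is $\F$-measurable and lies almost surely in a known closed convex set $\Delta\subset\R^{n+m}$ with $\Delta=-\Delta$.
\end{assumption}

Both classes of \citet{spruk} have this form. With $x_t$ denoting time, the \emph{linear class} is
\[
 \delta_t=b_0+b_1x_t+\kappa_t\one\{t\in\K\}+\ell\,\one\{t\in\Q\},\qquad
 b_0\in\R,\ |b_1|\le M,\ |\kappa_t|\le S,\ |\ell|\le L,
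\]
where $\K\subset\V$ lists the periods that may be contaminated. The \emph{curvature class} replaces $b_0+b_1x_t$ by $g(x_t)$, where $g'$ is Lipschitz with constant $C$. Our coverage statements condition on $\F$, so they also allow the class to be chosen from the training block. For comparisons of length the class is fixed.

\subsection{The Anchored Estimator}
For an anchor $\lambda\in\R^n$, put
\[
 \widehat\theta(\lambda)=\bar u_\Q-\lambda'u_\V,\qquad
 B(\lambda)=\sup_{\delta\in\Delta}|\bar\delta_\Q-\lambda'\delta_\V|,\qquad
 a(\lambda)=(m^{-1}+\norm\lambda^2)^{1/2}.
\]
If the class has a free intercept, a finite $B(\lambda)$ forces the anchor to sum to one. With the unit vector $v_\lambda=(-\lambda',m^{-1}\one_m')'/a(\lambda)$,
\begin{equation}\label{eq:error}
 \widehat\theta(\lambda)-\theta=\beta(\lambda)+a(\lambda)\,v_\lambda'\eta,\qquad|\beta(\lambda)|\le B(\lambda).
\end{equation}

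Let $D=\{\delta_\V:\delta\in\Delta\}$. This set is symmetric and convex, and it is closed because $\Delta$ is the sum of a subspace and a compact set. We maintain that $D\ne\R^n$ and that some anchor has finite $B(\lambda)$. Both conditions hold in the two leading classes with at least three distinct validation times. Define
\begin{equation}\label{eq:psi}
 \Psi(\epsilon)=\min_{\lambda\in\R^n}\{B(\lambda)+\epsilon\,a(\lambda)\},\qquad\epsilon>0.
\end{equation}
The objective is lower semicontinuous, strictly convex and coercive, so it has a unique minimizer $\lambda_\epsilon$, which is continuous in $\epsilon$. The function $\Psi$ is increasing and concave, and $\Psi(c\epsilon)\le c\Psi(\epsilon)$ for $c\ge1$. If $\omega$ were known, the best additive radius would be $\Psi$ evaluated at $\omega$ times a normal quantile.

\begin{lemma}[Duality]\label{lem:dual}
If $|\theta|<\Psi(\epsilon)$, there are $\delta\in\Delta$ and effects $\tau$ with average $\theta$ such that $\norm{\delta+\tau}\le\epsilon$.
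\end{lemma}

\subsection{Finite-Sample Inference}
Let $\lambda$ be an $\F$-measurable anchor with $B=B(\lambda)<\infty$. Let $H$ be an $\F$-measurable orthogonal projector of rank $\nu\ge1$ with $H\lambda=0$, and put
\[
 \widehat\sigma=\varrho\,a(\lambda)\norm{Hu_\V}/\sqrt\nu .
\]
The interval \eqref{eq:split} uses $\varrho=1$ and the residual projector of $[\one_n,x_\V,\lambda]$. Write $\bar F_\nu$ for the upper tail of Student's distribution. For $r\ge0$, let $c_\nu(r)$ be the positive solution $c$ of
\begin{equation}\label{eq:c}
 \bar F_\nu(c-r)+\bar F_\nu(c+r)=\alpha .
\end{equation}

\begin{theorem}[Folded Student interval]\label{thm:fold}
Let Assumptions~\ref{ass:noise} and~\ref{ass:class} hold with $\zeta$ conditionally Gaussian, possibly zero. Then
\[
 \Ifo=\big[\widehat\theta(\lambda)\pm\widehat\sigma\,c_\nu(B/\widehat\sigma)\big]
\]
satisfies $\Prob(\theta\in\Ifo\mid\F)\ge1-\alpha$ almost surely. For fixed $\lambda$ and $H$, the infimum of its coverage over these laws equals $1-\alpha$. If $B>0$, then almost surely
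\begin{equation}\label{eq:shorter}
 B+t_{\nu,1-\alpha}\widehat\sigma<\widehat\sigma\,c_\nu(B/\widehat\sigma)<B+t_{\nu,1-\alpha/2}\widehat\sigma .
\end{equation}
\end{theorem}

In the Gaussian panel, $\Ifo$ therefore lies strictly inside $\Isp$ when $B>0$, and the two coincide when $B=0$. At $\alpha=0.05$, $\nu=4$ and $B=\widehat\sigma$, the radius falls from $3.78\,\widehat\sigma$ to $3.26\,\widehat\sigma$. \citet{spruk} observes that no smaller constant can multiply $\widehat\sigma$ in \eqref{eq:split}. The gain is possible because our multiplier varies with $B/\widehat\sigma$.

\subsection{The Choice of Anchor and the Optimal Length}
A better critical value leaves two larger losses in place. The residuals may consist mostly of discrepancy, and the anchor may be tuned to the wrong scale. To remove both, we measure the noise against the class itself.

For a symmetric convex set $K\subset\R^n$, define
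\begin{equation}\label{eq:q}
 p_s(K)=\Prob(sG\in K),\qquad
 q(K)=\sup_{s>0}\ s\sqrt{2\log_+\{3p_s(K)/\alpha\}},
\end{equation}
where $\log_+y=\log\max\{y,1\}$. We call $q(K)$ the \emph{critical radius} of $K$. It is the smallest $q\ge0$ such that
\begin{equation}\label{eq:qdual}
 p_s(K)\le\tfrac\alpha3\exp\{q^2/(2s^2)\}\qquad\text{for all }s>0 .
\end{equation}
It increases with $K$ and satisfies $q(cK)=cq(K)$ for $c>0$. It is finite if $K$ lies between two parallel hyperplanes, and positive if $K$ has an interior point.

The interval is built in three steps.
\begin{enumerate}
\item Form $\widehat K=2D+d(u_\V,2D)\,\Ball$, the smallest Euclidean enlargement of $2D$ that contains the validation gaps.
\item Let $\widehat\epsilon$ be the unique integer power of $\sqrt2$ in $[\sqrt2\,q(\widehat K),\,2q(\widehat K))$.
\item Solve \eqref{eq:psi} at $\epsilon=\varrho\widehat\epsilon$ and report
$\Iad=\big[\widehat\theta(\lambda_{\varrho\widehat\epsilon})\pm\Psi(\varrho\widehat\epsilon)\big]$.
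\end{enumerate}
The second step is well defined almost surely. The radius $q(\widehat K)$ is finite because $D\ne\R^n$. It is positive because either $D$ has an interior point or $d(u_\V,2D)>0$ with probability one.

The anchor and the radius now depend on the same observations as the estimation error. The following inequality takes the place of independence.

\begin{lemma}[Joint bound]\label{lem:joint}
Under Assumption~\ref{ass:noise}, for every symmetric convex $K\subset\R^n$, $b\in\R^n$, unit vector $v\in\R^{n+m}$ and $x\ge0$,
\begin{align*}
 \Prob(b+\eta_\V\in K\mid\F)&\le p_\omega(K),\\
 \Prob(b+\eta_\V\in K,\ |v'\eta|>\varrho x\mid\F)&\le2\exp\{-x^2/(2\omega^2)\}\,p_\omega(K).
\end{align*}
\end{lemma}

\begin{definition}[Optimal honest length]
Let $\mathfrak P$ contain all laws of the Gaussian panel that satisfy Assumption~\ref{ass:class}, and let $\mathfrak P_\omega$ contain those whose gap scale equals $\omega$ almost surely. A measurable confidence set $\I$, which may be randomized and may use every outcome in the panel, is honest if it covers $\theta$ with probability at least $1-\alpha$ under each law in $\mathfrak P$. With $|\I|$ its Lebesgue measure, put
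\[
 \Len(\I,\omega)=\sup_{P\in\mathfrak P_\omega}\E_P|\I|,\qquad
 \Len^*(\omega)=\inf_{\I\text{ honest}}\Len(\I,\omega).
\]
\end{definition}
A competitor must thus cover at all scales, but it may be designed to be short at the single scale $\omega$. In all statements about $\Len$, the interval $\Iad$ is computed with $\varrho=1$.

\begin{theorem}[Validity and optimal length]\label{thm:main}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Under Assumptions~\ref{ass:noise} and~\ref{ass:class}, $\Prob(\theta\in\Iad\mid\F)\ge1-\alpha$ almost surely.
\item Put $r_\omega=\E\,d(\omega G,D)$, $K_\omega=D+r_\omega\Ball$ and $q_\omega=q(K_\omega)$. For every $\alpha\le0.1$ and $\omega>0$,
\begin{equation}\label{eq:main}
 \tfrac3{10}\,\Psi(q_\omega/100)\ \le\ \Len^*(\omega)\ \le\ \Len(\Iad,\omega)\ \le\ 2\,\Psi(6q_\omega).
\end{equation}
In particular, $\Len(\Iad,\omega)\le4000\,\Len^*(\omega)$, whatever the class, the numbers of periods and donors, the scale and the level.
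\end{enumerate}
\end{theorem}

The optimal length is therefore of exact order $\Psi(q_\omega)$. The numerical constant is crude, and the content of the theorem is that it depends on nothing. Proposition~\ref{prop:student} gives a much smaller constant in a leading case.

\subsection{The Noise Floor}
At a fixed level, $q_\omega$ can be replaced by a simpler quantity. Define
\[
 \omega_*=\sup\{s>0:\ p_s(D)\ge1/2\},
\]
with $\omega_*=0$ if there is no such $s$. It is finite, and it is positive exactly when $D$ has an interior point.

\begin{theorem}[The cost of an unknown scale]\label{thm:floor}
For every $\omega>0$,
\[
 (1-2\alpha)\,\Psi\Big(z\sqrt{\omega^2+\omega_*^2}\Big)\le\Len^*(\omega)\le\Len(\Iad,\omega)\le2\,\Psi\big(48(\omega+\omega_*)/\alpha\big).
\]
\end{theorem}

Take the linear class with $L=0$, $M,S>0$ and exactly two uncontaminated validation times. The line through those two gaps gives an unbiased estimator, so with a known scale the length tends to zero with $\omega$. But $D$ has an interior point, and Theorem~\ref{thm:floor} gives $\Len^*(\omega)\ge(1-2\alpha)z\omega_*/\sqrt m>0$ for all $\omega$. A third uncontaminated time removes the floor. When there is no floor, an ordinary Student quantile suffices even for an anchor chosen from the validation data.

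\begin{proposition}[Classes without a floor]\label{prop:student}
Suppose the span $U$ of $D$ has codimension $\nu\ge1$. Put $\widetilde\epsilon=t_{\nu,1-\alpha/2}\,d(u_\V,U)/\sqrt\nu$. In the Gaussian panel, $\I_U=[\widehat\theta(\lambda_{\widetilde\epsilon})\pm\Psi(\widetilde\epsilon)]$ has conditional coverage at least $1-\alpha$, and for every $\omega>0$,
\[
 \Len(\I_U,\omega)\le\frac{2\,t_{\nu,1-\alpha/2}}{(3/2-\alpha)\,z}\ \Len^*(\omega).
\]
\end{proposition}
At $\alpha=0.05$ and $\nu=4$ the factor is $2.33$.

\subsection{How Much Does the Original Interval Lose?}
\begin{proposition}[Unbounded loss]\label{prop:loss}
Let the validation and post-treatment times be consecutive integers. For any $\F$-measurable anchor rule in \eqref{eq:split}, put $\mathcal R=\sup_{\omega>0}\Len(\Isp,\omega)/\Len(\Iad,\omega)$.
\begin{enumerate}[label=(\roman*)]
\item In the linear class with $2\le|\K|\le n-3$, $\mathcal R\ge cS$.
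\item In the curvature class with $C>0$, $L=S=0$ and $n\ge4$, $\mathcal R\ge cn^2$.
\item In the linear class with $M>0$, $L=S=0$ and $n\ge3$, $\mathcal R\ge cm$. This remains true for every $\F$-measurable choice of the projector $H$.
\end{enumerate}
The constant $c>0$ does not depend on the rule, nor on $S$ in (i), $n$ in (ii) or $m$ in (iii).
\end{proposition}
The first two losses arise because the discrepancy inflates the residuals, and an analyst could reduce them by discarding periods. The third arises from fixing the anchor before the validation block is seen, and no choice of residuals repairs it.

\section{Bounded Serial Dependence}\label{sec:dep}
Assumption~\ref{ass:noise} covers serial dependence and unequal variances together.

\begin{corollary}\label{cor:dep}
Let Assumption~\ref{ass:class} hold. Suppose that, given $\F$, the noise is centred Gaussian with a positive definite covariance whose largest eigenvalue is at most $\varrho^2$ times its smallest. Then $\Ifo$ and $\Iad$ have conditional coverage at least $1-\alpha$.
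\end{corollary}

For $\Ifo$, the multiplier on the unadjusted standard error is at most $\varrho\,t_{\nu,1-\alpha/2}$. Consider the example of \citet{spruk}, with $\alpha=0.05$, $\nu=4$ and an autoregressive coefficient in $[0,0.5]$, so that $\varrho=3$. Our multiplier is at most $8.33$, against $19.3$ for the union bound given there. When $B=0$ it cannot be lowered over the eigenvalue class, by the exactness in Theorem~\ref{thm:fold}. The value $4.16$ also reported there requires the parametric autoregression and excludes contamination and curvature.

The interval $\Iad$ also tolerates skewed or discrete shocks on top of the Gaussian component. By Hoeffding's lemma, $\zeta$ may be any linear transformation, of operator norm at most $\omega\sqrt{\varrho^2-1}$, of independent centred variables with values in $[-1,1]$.

\section{Application}\label{sec:app}
Theorem~\ref{thm:fold} can be applied to published output. For California's Proposition 99, with de-meaned weights and the trend-balancing anchor, \citet{spruk} reports an effect of $-8.1$ packs per capita. The 95 percent interval at $B=0$ is $[-15.1,-1.0]$, with $\nu=7$, so $\widehat\sigma\approx2.98$. The interval \eqref{eq:split} reaches zero at a bias bound of about $1.0$ packs. The folded interval reaches zero when
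\[
 \bar F_7\{(|\widehat\theta|-B)/\widehat\sigma\}+\bar F_7\{(|\widehat\theta|+B)/\widehat\sigma\}=0.05,
\]
which from the rounded figures gives $B\approx2.2$. For this anchor $B$ is proportional to $C$. The curvature that the finding survives therefore roughly doubles under unchanged assumptions, although it remains small next to the largest placebo curvature reported there.

\section{Discussion}\label{sec:disc}
The two main intervals serve different purposes. The folded interval can replace \eqref{eq:split} wherever the latter is used. The adaptive interval guards against large losses, but it can be longer than \eqref{eq:split} when the class is simple and the anchor is already well chosen. It also requires Gaussian probabilities of a convex set, and the theorems refer to their exact values.

Optimality is proved in the Gaussian panel, for the worst case over discrepancies, and up to constants. For $\varrho>1$ we prove coverage but not optimal length. Assumption~\ref{ass:noise} is conditional on training, so it does not in general cover noise whose memory crosses the split. Sign and monotonicity restrictions are not symmetric and fall outside the length theory.

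\section{Conclusion}\label{sec:conc}
The time-split interval can be shortened at no cost in assumptions. When the validation block is also allowed to choose the anchor, a single interval attains the optimal order of length for every symmetric convex class and every unknown scale. That order depends on how far the class lets the counterfactual move and on how much noise the class can imitate.

\appendix
\section{Proofs}
Let $Z$ be standard normal, with distribution function $\Phi$ and density $\varphi$, and let $K$ be symmetric and convex. We use four published results.
\begin{enumerate}[label=(G\arabic*)]
\item $\Prob(G+b\in K)\le\Prob(G\in K)$ for every $b$ \citep{anderson}.
\item If $\Prob(G\in K)\ge\Prob(|Z|\le b)$, then $\Prob(G\in tK)\ge\Prob(|Z|\le tb)$ for every $t\ge1$ \citep{lo}.
\item The function $t\mapsto\Prob(G\in e^tK)$ is log-concave on $\R$ \citep{cfm}.
\item If $f$ is convex and $\omega$-Lipschitz, then $\Prob\{f(G)\le\E f(G)\}\ge1/2$ \citep{kwapien}, and $\Prob\{f(G)\le\E f(G)-x\}\le\exp\{-x^2/(2\omega^2)\}$ for $x\ge0$ \citep[Theorem 5.6]{blm}.
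\end{enumerate}
For $c\ge1$ we have $d(cy,D)\ge d(cy,cD)=c\,d(y,D)$. Since $K_\omega=\{y:d(y,D)\le r_\omega\}$, applying (G4) to $f(y)=d(\omega y,D)$ gives
\begin{equation}\label{eq:conc}
 p_\omega(K_\omega)\ge\tfrac12,\qquad
 p_{c\omega}(K_\omega)\le\exp\{-(1-1/c)^2r_\omega^2/(2\omega^2)\}\quad(c\ge1).
\end{equation}

All lower bounds use the following \emph{submodel} of $\mathfrak P$. Every donor outcome is zero, so the gaps equal the outcomes of unit 1 whatever the weights. The data are then one vector $Y\sim N(\mu,s^2I)$ indexed by all periods, and any $s>0$ is allowed. Because training means and treatment effects are free, every $\mu$ with $\mu_\V\in D$ occurs. We extend the vectors of Lemma~\ref{lem:dual} by zeros outside $\V\cup\Q$. For a randomized confidence set, probabilities include its independent randomization.

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
By symmetry assume $\theta\ge0$. Suppose that the convex set $\{(\delta_\V,\sqrt m(\theta+\bar\delta_\Q)):\delta\in\Delta\}$ misses the closed ball of radius $\epsilon$. Separation gives a unit vector $(h,h_0)$ with
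\[
 h'\delta_\V+h_0\sqrt m(\theta+\bar\delta_\Q)\ge\epsilon\qquad\text{for all }\delta\in\Delta .
\]
Taking $\delta=0$ shows that $h_0>0$. The anchor $\lambda=-h/(h_0\sqrt m)$ has $a(\lambda)=1/(h_0\sqrt m)$, so $\theta+\bar\delta_\Q-\lambda'\delta_\V\ge\epsilon a(\lambda)$ on $\Delta$. Symmetry of $\Delta$ gives $\theta\ge B(\lambda)+\epsilon a(\lambda)\ge\Psi(\epsilon)$, a contradiction. Hence some $\delta\in\Delta$ has $\norm{\delta_\V}^2+m(\theta+\bar\delta_\Q)^2\le\epsilon^2$. Take $\tau_t=\theta+\bar\delta_\Q-\delta_t$ on $\Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fold}]
\emph{Step 1: the critical value.} Put $k(r)=c_\nu(r)-r$ and $l(r)=c_\nu(r)+r$. By \eqref{eq:c}, $l\ge k>t_{\nu,1-\alpha}>0$, and $k(0)=t_{\nu,1-\alpha/2}$. With $f_\nu$ the Student density, implicit differentiation gives
\[
 c_\nu'(r)=\frac{f_\nu(k(r))-f_\nu(l(r))}{f_\nu(k(r))+f_\nu(l(r))}\in(0,1)\qquad(r>0).
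\]
So $k$ is strictly decreasing and $l$ is increasing. This proves \eqref{eq:shorter}. It also shows that the radius $\chi(s)=s\,c_\nu(B/s)=B+s\,k(B/s)$ increases in $s$.

\emph{Step 2: reduction to a central scale.} Condition on $\F$ and write $\eta=\omega G+\zeta$. The error $\xi=a(\lambda)v_\lambda'\eta$ is $N(0,\sigma^2)$ with $0<\sigma\le\varrho\omega a(\lambda)$. Since $H\lambda=0$, the vector $HG_\V$ is independent of $(v_\lambda'G,\zeta)$. Given the latter pair, $\xi$ is fixed and $Hu_\V$ is a fixed shift of $\omega HG_\V$. By (G1), the conditional law of $\widehat\sigma$ stochastically dominates that of $\sigma W$, where $\nu W^2$ is central chi-square with $\nu$ degrees of freedom.

As $\chi$ is increasing, the probability of non-coverage is at most $\Prob\{|\beta+\sigma Z|>\chi(\sigma W)\}$, with $Z$ independent of $W$. Given $W$, this probability is largest over $|\beta|\le B$ at $\beta=B$. With $r=B/\sigma$ and $T=Z/W$, the bound becomes
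\begin{equation}\label{eq:two}
 \Prob\{T>k(r/W)\}+\Prob\{T>l(r/W)\},
\end{equation}
where we replaced $Z$ by $-Z$ in the second term.

\emph{Step 3: conditioning on the radius.} The Student variable $T$ is independent of $V=(Z^2+\nu W^2)^{1/2}$, because the direction and the length of a standard normal vector are independent. Fix $V$. Then $r/W=h(T)$, where $h(t)=r\sqrt{\nu+t^2}/V$ is nondecreasing on $[0,\infty)$. On that half-line, $t-k(h(t))$ is continuous and strictly increasing, starts below zero and tends to infinity. Let $t_0$ be its zero.

The first event in \eqref{eq:two} is $\{T>t_0\}=\{T>k(h(t_0))\}$. The second event implies the first, since $l\ge k$. It therefore implies $T>t_0$, and hence $T>l(h(T))\ge l(h(t_0))$. The two conditional probabilities sum to at most
\[
 \bar F_\nu\{k(h(t_0))\}+\bar F_\nu\{l(h(t_0))\}=\alpha .
\]

\emph{Step 4: exactness.} Take $\delta=0$ and $\zeta=\omega\sqrt{\varrho^2-1}\,Z\,v_\lambda$, with $Z$ independent of $G$. Then $H\zeta_\V=0$ and $\xi/\widehat\sigma$ has Student's law. As $\omega\to\infty$, $B/\widehat\sigma\to0$ in probability and the coverage tends to $1-\alpha$.
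\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:joint}]
Condition on $\F$. For $t\in\R$, completing the square and applying (G1) give
\begin{align*}
 \E\big[\one\{b+\eta_\V\in K\}\,e^{t\omega v'G}\mid\zeta\big]
 &=e^{t^2\omega^2/2}\,\Prob(b+\zeta_\V+t\omega^2v_\V+\omega G_\V\in K\mid\zeta)\\
 &\le e^{t^2\omega^2/2}\,p_\omega(K).
\end{align*}
Multiply by $e^{tv'\zeta}$ and integrate. By Assumption~\ref{ass:noise},
\[
 \E\big[\one\{b+\eta_\V\in K\}\,e^{tv'\eta}\big]\le e^{t^2\varrho^2\omega^2/2}\,p_\omega(K).
\]
The first claim is the case $t=0$. The second follows from Markov's inequality at $t=\pm x/(\varrho\omega^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Condition on $\F$. For $j\in\mathbb Z$ put $\epsilon_j=2^{j/2}$ and $y_j=\epsilon_j^2/(4\omega^2)$, so that $y_{j+1}=2y_j$. Let $K_j$ be the union of the sets $2D+r\Ball$, $r\ge0$, whose critical radius is at most $\epsilon_j/\sqrt2$. These sets are nested, so $K_j$ is symmetric and convex, possibly empty. By \eqref{eq:qdual} and monotone convergence,
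\[
 p_\omega(K_j)\le\tfrac\alpha3e^{y_j}.
\]
If $\widehat\epsilon\le\epsilon_j$, then $q(\widehat K)\le\epsilon_j/\sqrt2$, and so $u_\V\in\widehat K\subset K_j$.

Let $v_j$ be the unit vector in \eqref{eq:error} for the anchor $\lambda_{\varrho\epsilon_j}$. It is fixed given $\F$. On $\{\widehat\epsilon=\epsilon_j\}$, non-coverage requires $|v_j'\eta|>\varrho\epsilon_j$. Choose $j_0$ with $y:=y_{j_0}\in(3/8,3/4]$. By Lemma~\ref{lem:joint},
\begin{align*}
 \Prob(\theta\notin\Iad)
 &\le\Prob(u_\V\in K_{j_0})+\sum_{j>j_0}\Prob(u_\V\in K_j,\ |v_j'\eta|>\varrho\epsilon_j)\\
 &\le\frac\alpha3\Big\{e^{y}+\sum_{j>j_0}2e^{-2y_j}e^{y_j}\Big\}
 =\frac\alpha3\Big\{e^y+2\sum_{i\ge1}e^{-2^iy}\Big\}.
\end{align*}
The last expression in braces is convex in $y$. It is below $2.96$ at $y=3/8$ and below $2.67$ at $y=3/4$, so it is below $3$ in between.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}(ii)]
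This part holds for all $\alpha<1/2$. Condition on $\F$, write $u_\V=\delta_\V+\omega G$, and put $R=d(\omega G,D)$. Its mean $r_\omega$ is positive because $D\ne\R^n$. Since $\delta_\V+D\subset2D$, we have $d(u_\V,2D)\le R$. Hence
\[
 \widehat K\subset2D+R\,\Ball\subset(2+R/r_\omega)K_\omega ,
\]
and $\E\widehat\epsilon\le2\,\E q(\widehat K)\le6q_\omega$. Concavity of $\Psi$ gives $\E|\Iad|\le2\Psi(6q_\omega)$. The middle inequality in \eqref{eq:main} follows from part (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:floor}]
\emph{Lower bound.} Let $\I$ be honest and work in the submodel. Put $\bar s^2=\omega^2+\omega_*^2$ and $Y=\omega_*G+\omega G'$, with $G'$ an independent copy of $G$. Then $Y\sim N(0,\bar s^2I)$.

Let $\theta=t\,\Psi(z\bar s)$ with $|t|<1$. For $t'\in(|t|,1)$ we have $|\theta|<t'\Psi(z\bar s)\le\Psi(t'z\bar s)$. Lemma~\ref{lem:dual} gives an admissible mean $\mu$ with effect $\theta$ and $\norm\mu\le t'z\bar s$. The event $\{\theta\notin\I\}$ has probability at most $\alpha$ under $N(\mu,\bar s^2I)$. Applying the Neyman--Pearson lemma and letting $t'\downarrow|t|$, we obtain
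\begin{equation}\label{eq:np}
 \Prob\{\theta\in\I(Y)\}\ge\Phi\{z(1-|t|)\}\ge\tfrac12+(\tfrac12-\alpha)(1-|t|).
\end{equation}
The last step uses concavity of $\Phi$ on $[0,z]$.

The event $E=\{\omega_*G_\V\in D\}$ has probability at least $1/2$. This is trivial if $\omega_*=0$, and otherwise follows from continuity of $s\mapsto p_s(D)$. Therefore
\[
 \Prob\{\theta\in\I(Y)\mid E\}\ge1-2\,\Prob\{\theta\notin\I(Y)\}\ge(1-2\alpha)(1-|t|).
\]
Integrating over $\theta$ gives $\E[\,|\I(Y)|\mid E]\ge(1-2\alpha)\Psi(z\bar s)$. Given any value of $G$ in $E$, the law of $Y$ belongs to $\mathfrak P_\omega$. So this conditional expectation is at most $\Len(\I,\omega)$.

\emph{Upper bound.} Put $s_0=\omega+\omega_*$ and $K=K_\omega$. By the upper bound in Theorem~\ref{thm:main}, it suffices to show that $q(K)\le8s_0/\alpha$.

We first claim that $p_{4s_0}(K)<3/4$. Suppose otherwise. Since $4s_0\ge4\omega$, \eqref{eq:conc} gives $3/4\le\exp\{-9r_\omega^2/(32\omega^2)\}$, whence $r_\omega\le4\omega/3\le4s_0/3$. Write $h_K$ and $h_D$ for the support functions, which may be infinite. For a unit vector $v$, the set $K$ lies in $\{y:|v'y|\le h_K(v)\}$. As $\Prob(|Z|\le1)<3/4$, it follows that $h_K(v)\ge4s_0\ge3r_\omega$. Thus
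\[
 h_D(v)=h_K(v)-r_\omega\ge\tfrac23h_K(v),
\]
and $\frac23K\subset D$. Then $p_{8s_0/3}(D)\ge p_{4s_0}(K)\ge3/4$, which contradicts $8s_0/3>\omega_*$. The claim follows.

Since $3/4<\Prob(|Z|\le1.2)$, the contrapositive of (G2) gives, for $s\ge4s_0$,
\[
 p_s(K)\le\Prob(|Z|\le4.8\,s_0/s)\le4s_0/s .
\]
The bound $p_s(K)\le4s_0/s$ is trivial for smaller $s$. With $A=12s_0/\alpha$ we conclude that
\[
 q(K)\le\sup_{s>0}s\sqrt{2\log_+(A/s)}=Ae^{-1/2}\le8s_0/\alpha .\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}(ii)]
Let $\I$ be honest, and write $K=K_\omega$ and $r=r_\omega$. Fix $s>0$ with $p:=p_s(K)>\alpha/3$, and put $\epsilon=s\sqrt{2\log(3p/\alpha)}$. By \eqref{eq:q} and continuity of $\Psi$, it suffices to prove
\begin{equation}\label{eq:goal}
 \Len(\I,\omega)\ge\tfrac3{10}\Psi(\epsilon/100).
\end{equation}

\emph{Step 1: small $s$.} Since $\alpha\le0.1$, we have $z\ge1$. Also $\alpha\ge\varphi(z+1)$, so
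\[
 2\log(3/\alpha)\le(z+1)^2+2\log(3\sqrt{2\pi})\le9z^2 .
\]
If $s<16\omega$, then $\epsilon\le48z\omega$, and \eqref{eq:goal} follows from the lower bound in Theorem~\ref{thm:floor}. From now on let $s\ge16\omega$, and put $p'=p_{s/16}(K)$ and $\gamma=0.32$.

\emph{Step 2: two bounds on $p'$.} With $b=\alpha\sqrt{\pi/2}/3$ we have $p>\alpha/3\ge\Prob(|Z|\le b)$. By (G2), concavity of $x\mapsto\Prob(|Z|\le x)$ and $\alpha\le0.1$,
\begin{equation}\label{eq:gain1}
 p'\ge\Prob(|Z|\le6.68\,\alpha)\ge10\alpha\,\Prob(|Z|\le0.668)\ge4.9\,\alpha .
\end{equation}
By (G3), $\log p_t(K)$ is concave in $\log t$, so $p_{t/16}(K)/p_t(K)$ is nondecreasing in $t$. Together with \eqref{eq:conc}, this gives
\[
 \frac{p'}p\ge\frac{p_\omega(K)}{p_{16\omega}(K)}\ge\frac12\exp\Big\{\frac{(15/16)^2r^2}{2\omega^2}\Big\}.
\]
Because $4\gamma^2\le(15/16)^2/2$, it follows that
\begin{equation}\label{eq:gain2}
 \exp(\gamma^2r^2/\omega^2)\le(2p'/p)^{1/4}.
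\end{equation}

\emph{Step 3: a random admissible mean.} Work in the submodel. Let $s_1=s/50=\gamma s/16$ and $E=\{s_1G_\V\in\gamma K\}$, so that $\Prob(E)=p'$. Let $\mu(G)$ be the vector $s_1G$ with its validation block replaced by the nearest point of $D$. Since $\gamma K\subset D+\gamma r\Ball$, we have $\norm{\mu(G)-s_1G}\le\gamma r$ on $E$. With $G'$ an independent copy of $G$, put
\[
 Y=s_1G+\omega G',\qquad Y^\circ=\mu(G)+\omega G'.
\]
Given $G$, the law of $Y^\circ$ belongs to $\mathfrak P_\omega$. Unconditionally, $Y\sim N(0,\bar s^2I)$ with $\bar s^2=s_1^2+\omega^2$.

Given $G$ in $E$, the likelihood ratio of $Y^\circ$ to $Y$ has second moment at most $\exp(\gamma^2r^2/\omega^2)$ under the law of $Y$. For any event $A$, the Cauchy--Schwarz inequality therefore gives
\[
 \Prob(Y^\circ\in A\mid G)^2\le\exp(\gamma^2r^2/\omega^2)\,\Prob(Y\in A\mid G)\qquad\text{on }E .
\]
Averaging over $E$, and using Jensen's inequality and \eqref{eq:gain2}, we obtain
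\begin{equation}\label{eq:transfer}
 \Prob(Y^\circ\in A\mid E)^2\le(2p'/p)^{1/4}\,\Prob(Y\in A)/p' .
\end{equation}

\emph{Step 4: honesty at the scale $\bar s$.} Fix $0<\theta<\Psi(\epsilon/100)$, and let $A$ be the event that $\I$ contains neither $\theta$ nor $-\theta$. Lemma~\ref{lem:dual} and symmetry give admissible means $\pm\mu_\theta$ with effects $\pm\theta$ and $\norm{\mu_\theta}\le\epsilon/100$. By honesty, $A$ has probability at most $\alpha$ under both laws $N(\pm\mu_\theta,\bar s^2I)$. The density of their equal mixture with respect to $N(0,\bar s^2I)$ is
\[
 \cosh(\mu_\theta'y/\bar s^2)\exp\{-\norm{\mu_\theta}^2/(2\bar s^2)\}
 \ge\exp\{-\epsilon^2/(8s^2)\}=(3p/\alpha)^{-1/4},
\]
where we used $\bar s\ge s/50$. Hence $\Prob(Y\in A)\le\alpha(3p/\alpha)^{1/4}$. Substituting in \eqref{eq:transfer} and using \eqref{eq:gain1},
\[
 \Prob(Y^\circ\in A\mid E)^2\le6^{1/4}(\alpha/p')^{3/4}\le6^{1/4}\,4.9^{-3/4}<0.49 .
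\]
Thus $\Prob\{\theta\in\I(Y^\circ)\mid E\}+\Prob\{-\theta\in\I(Y^\circ)\mid E\}\ge0.3$. Integrating over $0<\theta<\Psi(\epsilon/100)$ gives
\[
 \Len(\I,\omega)\ge\E[\,|\I(Y^\circ)|\mid E]\ge0.3\,\Psi(\epsilon/100),
\]
which is \eqref{eq:goal}. The factor $4000$ follows from $\Psi(6q_\omega)\le600\,\Psi(q_\omega/100)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:student}]
Projecting an anchor on $U$ leaves $B$ unchanged and does not increase $a$. By uniqueness, $\lambda_\epsilon\in U$ for all $\epsilon$. Condition on $\F$. The scale $\widetilde\omega=d(u_\V,U)/\sqrt\nu$ depends only on the component of $\eta_\V$ orthogonal to $U$, and $\nu\widetilde\omega^2/\omega^2$ is central chi-square. Given that component, the anchor $\lambda=\lambda_{\widetilde\epsilon}$ is fixed and $v_\lambda'\eta\sim N(0,\omega^2)$. Hence $v_\lambda'\eta/\widetilde\omega$ has Student's law, and coverage follows from \eqref{eq:error}.

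Since $\E\widetilde\omega\le\omega$, concavity gives
\[
 \Len(\I_U,\omega)\le2\Psi(t_{\nu,1-\alpha/2}\,\omega)\le2(t_{\nu,1-\alpha/2}/z)\,\Psi(z\omega).
\]
Here $\omega_*=0$, so the law of $Y$ in \eqref{eq:np} belongs to $\mathfrak P_\omega$. Integrating \eqref{eq:np} over $\theta$ gives $\Len^*(\omega)\ge(3/2-\alpha)\Psi(z\omega)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:loss}]
Work in the submodel, and let $H_0$ be the residual projector of $[\one_n,x_\V]$. Suppose that $D$ contains $y_1,y_2$ such that $H_0y_1$ and $H_0y_2$ are orthogonal with norms at least $b$. The projector $H$ in \eqref{eq:split} removes at most one further direction. Hence $\norm{Hy_1}^2+\norm{Hy_2}^2\ge b^2$, and so $\norm{Hy_1}+\norm{Hy_2}\ge b$, for every anchor.

Consider two laws with $\omega=1$, zero training means and validation means $y_1$ and $y_2$. The anchor has the same distribution under both, and $\E[\norm{Hu_\V}\mid\F]\ge\norm{Hy_i}$ by Jensen's inequality. Since $|\Isp|\ge2z\norm{Hu_\V}/\sqrt{mn}$,
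\begin{equation}\label{eq:inflate}
 \Len(\Isp,1)\ge zb/\sqrt{mn}.
\end{equation}

(i) An affine function that vanishes at all uncontaminated times is zero, so $H_0$ is injective on vectors supported on $\K$. As $|\K|\ge2$, there are two such vectors with entries in $[-1,1]$ and nonzero orthogonal images. Multiplying them by $S$ gives \eqref{eq:inflate} with $b$ proportional to $S$. On the other hand, the span of $D$ has dimension at most $|\K|+2<n$, so $\omega_*=0$. The uniform anchor on the uncontaminated periods has $B$ and $a$ free of $S$. By Theorem~\ref{thm:floor}, $\Len(\Iad,1)$ is bounded in $S$.

(ii) Centre time at the middle of the validation block. Take $g_1(x)=Cx^2/2$ and $g_2(x)=Cx^3/(6n)$ on that block, continued linearly beyond it. Both belong to the class. After detrending, one is even and the other odd, so they are orthogonal. Their norms are positive for $n\ge4$ and, divided by $n^{5/2}$, converge to positive limits by Riemann sums. Thus \eqref{eq:inflate} is at least a constant times $n^2$.

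Every second difference of a vector in $D$ is at most $C$ in absolute value. Hence $p_s(D)\le\Prob\{|Z|\le C/(\sqrt6s)\}$ and $\omega_*\le C$. The anchor that extrapolates the line through the last two validation gaps has finite $B$ and $a$, both free of $n$. By Theorem~\ref{thm:floor}, $\Len(\Iad,1)$ is bounded in $n$.

(iii) Here $\omega_*=0$, and $B(\lambda)=M|\bar x_\Q-\lambda'x_\V|$ for anchors that sum to one. Let $\omega_2=B(\one_n/n)>0$, and let $\Lambda$ be the law of the anchor when the training outcomes are independent $N(0,\omega_2^2)$. For any $\omega<\omega_2$, drawing the training means independently from $N(0,\omega_2^2-\omega^2)$ produces the same law $\Lambda$. Hence $\Len(\Isp,\omega)\ge2\,\E_\Lambda B(\lambda)$. Some anchor has $B=0$, so Theorem~\ref{thm:floor} gives $\Len(\Iad,\omega)\to0$ as $\omega\to0$. Thus $\mathcal R=\infty$ unless $B(\lambda)=0$ almost surely under $\Lambda$.

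In the remaining case, $\lambda'(x_\V-\bar x_\V\one_n)=\bar x_\Q-\bar x_\V=(n+m)/2$. So $a(\lambda)\ge c_nm$ for a constant $c_n>0$ depending only on $n$. At scale $\omega_2$ with all means zero, every projector $H$ of rank $\nu\ge1$ has $\E[\norm{Hu_\V}/\sqrt\nu\mid\F]\ge\omega_2\sqrt{2/\pi}$. Therefore $\Len(\Isp,\omega_2)\ge zc_nm\,\omega_2$. Theorem~\ref{thm:floor} with the uniform anchor gives $\Len(\Iad,\omega_2)\le2\omega_2(1+48\sqrt2/\alpha)$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dep}]
Let $\Sigma$ be the conditional covariance and $\omega^2$ its smallest eigenvalue. Assumption~\ref{ass:noise} holds with $\zeta\sim N(0,\Sigma-\omega^2I)$, since $0\preceq\Sigma-\omega^2I\preceq(\varrho^2-1)\omega^2I$. Apply Theorems~\ref{thm:fold} and~\ref{thm:main}(i).
\end{proof}

\end{document}
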